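# ON THE LAST-ITERATE EXPONENT OF THE SPLIT EQUALITY ITERATION IN $L_p$ AND MIXED-NORM SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\ge2$, we study the constant-step coupling iteration of the split equality algorithm of Chidume and Adamu, run with Bregman projections and without shrinking cuts. The coupling space is an arbitrary smooth Banach space. We show that the worst-case decay exponent of the last residual is at least an explicit function $\rho(\lambda,\alpha)$ of the normalized step size $\lambda\in(0,1)$ and the symmetry coefficient $\alpha$ of the space, and we construct examples that limit any improvement. In $\ell_p$, $L_p$ and $W_p^m$ with $p>2$, the exponent equals $\rho(\lambda,\alpha)$ if and only if $\lambda\ge1-\alpha^{p/(p-2)}$. For smaller steps it is strictly larger, and we bound it without determining it. In $\ell_p(\ell_r)$ with $1<r\le p/(p-1)$, it equals $\rho(\lambda,\alpha)$ for every $\lambda\in(0,1)$, and these spaces realize every possible positive value of $\alpha$. In all these spaces, every $\lambda>1$ admits periodic orbits that solve nothing.

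**Keywords.** Split equality problem; Last iterate; Symmetry coefficient; $p$-uniformly convex; Lower bound.

## 1. Introduction

Let $C$ and $Q$ be closed convex subsets of a real Banach space $E$, and let $A,B:E\to E_3$ be bounded linear mappings. The *split equality problem* is to

$$\text{find }x^*\in C,\ y^*\in Q\quad\text{such that}\quad Ax^*=By^*.\tag{1.1}$$

Moudafi [6] studied it for fixed point sets in Hilbert spaces. In 2020, Chidume and Adamu [4] added equilibrium constraints and proposed an algorithm for $p$-uniformly convex spaces, aimed at $L_p$, $\ell_p$ and $W^m_p$. It combines a Landweber step in the style of [8], two fixed point mappings and two sequences of shrinking cuts. We ask how fast the Landweber step can reduce the residual, and how long the step can be.

**Setting 1.**

1. $p\ge2$, $q=p/(p-1)$, and $E$ is $p$-uniformly convex and uniformly smooth. $E_3$ is any smooth real Banach space.
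2. $J$ is the duality mapping with $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. The Bregman distance is $D(z,x)=\frac1p\|z\|^p-\langle Jx,z\rangle+\frac1q\|x\|^p$, and $\Pi_Cx$ minimizes $D(\cdot,x)$ over $C$.
3. The constants of $E$ are
$$L=L(E)=\sup_{x\ne z}\frac{D(z,x)}{\|Jz-Jx\|^q},\qquad \alpha(E)=\inf_{x\ne z}\frac{D(x,z)}{D(z,x)}.$$
4. Problem (1.1) has a solution, and $\mu>0$ satisfies $L\mu^{q-1}(\|A\|^q+\|B\|^q)\le\lambda$.

With zero equilibrium data, the resolvents in [4] are Bregman projections. Omitting the fixed point mappings and the cuts leaves the following iteration.

**Algorithm 1.1.** Choose $x_0\in C$ and $y_0\in Q$, and put

$$\begin{cases}e_n=J(Ax_n-By_n),\\ x_{n+1}=\Pi_CJ^{-1}(Jx_n-\mu A^*e_n),\\ y_{n+1}=\Pi_QJ^{-1}(Jy_n+\mu B^*e_n).\end{cases}$$

Let $s_n=\|Ax_n-By_n\|$. We define $R(E,\lambda)$ as the supremum of all $\rho$ such that $s_n=O(n^{-\rho})$ for every instance of Setting 1 in $E$.

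For $\lambda<1$, the usual argument for such methods (see, e.g., [9]) gives $\sum s_n^p<\infty$. This controls the best iterate, but gives no rate for the last one. In 2023, Zamani and Glineur [11] introduced a moving comparison point to analyze last iterates in Euclidean spaces. In [12], they found the exact order $n^{-1/4}$ for the Polyak step, which corresponds to $\lambda=1/2$. In 2025, Attia et al. [1] proved a bound for stochastic gradient descent whose analogue here is the exponent $(1-\lambda)/2$. Our upper estimates adapt the comparison point of [11].

The *symmetry coefficient* $\alpha(E)$ is due to Bauschke, Bolte and Teboulle [2]. Nilsson and Giselsson [7] studied its value $\alpha_r$ for the scalar function $|t|^r/r$. To our knowledge, the last-iterate exponent has not been determined for any step size in $L_p$, $p>2$.

**Remark 1.1.** We use no result of [4]. The functional $\phi_p$ printed there is negative on the diagonal at unit vectors when $p>2$, so we use $D$ instead. Also, inequality (3.12) there bounds a sum, and so does not place a solution in each cut separately. Example 3.1 shows that the cuts rule out any uniform rate.

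Put

$$\rho(\lambda,\alpha)=\frac{(1+\alpha)(1-\lambda)}{p\,[(1+\alpha)(1-\lambda)+p\lambda]},\qquad \lambda_p=1-\alpha_p^{p/(p-2)}\quad(p>2).$$

For $0<\lambda<1$ we prove that $R(E,\lambda)\ge\rho(\lambda,\alpha(E))$. In $\ell_p$, $L_p$ and $W_p^m$ with $p>2$, equality holds *exactly when* $\lambda\ge\lambda_p$. In $\ell_p(\ell_r)$ with $1<r\le q$, it always holds. In these spaces the condition $\lambda<1$ cannot be replaced by $\lambda<\lambda'$ for any $\lambda'>1$. Our examples use the freedom, allowed in [4], to choose the smooth space $E_3$.

## 2. Preliminaries

Throughout, $\ell_p(X)$ is the $\ell_p$-sum of copies of $X$. The spaces $L_p$ and $W_p^m$ are taken over a nonempty open subset of $\mathbb R^d$, with $\|x\|^p=\sum_{|\iota|\le m}\|\partial^\iota x\|_p^p$ in the latter. The letter $c$ denotes positive constants that may change from line to line.

We use the standard facts that $L(E)<\infty$ [10], that $J$ and $J^{-1}$ are continuous, that $D(z,\Pi_Cx)\le D(z,x)$ for $z\in C$, and that

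$$D(z,y)=D(z,x)+D(x,y)+\langle Jx-Jy,z-x\rangle.\tag{2.1}$$

By convex conjugation, $L$ is also the least constant for which $D(z,x)\ge\frac1p(qL)^{1-p}\|z-x\|^p$. Thus passing to a subspace does not increase $L$ or decrease $\alpha$. In $\ell_p$-sums and Bochner $L_p$-spaces, $J$ acts coordinatewise and $D$ is additive, so both constants are preserved. In particular, $\ell_p$, $L_p$ and $W_p^m$ have the constants $L(\mathbb R)$ and $\alpha_p$.

It is convenient to treat one equation $Kx=f$, where $K:E\to E_3$ and $f\in K(C)$, by the iteration

$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-\mu K^*J(Kx_n-f)\big),\qquad x_0\in C.\tag{2.2}$$

We call $L\mu^{q-1}\|K\|^q$ its *parameter*, and write $s(x)=\|Kx-f\|$ and $s_n=s(x_n)$. Multiplying $K$ and $f$ by $\mu^{1/p}$ reduces it to $\mu=1$.

**Lemma 2.1.** *(i) Algorithm 1.1 is an instance of (2.2) in $E\oplus_pE$ with parameter at most $\lambda$.*

*(ii) An orbit of (2.2) with parameter less than $\lambda$ is the $x$-sequence of an instance of Setting 1 with the same residuals.*

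*(iii) An orbit of (2.2) with $C=E=\ell_p$ can be reproduced in $L_p$ and $W_p^m$ with the same parameter and residuals.*

*Proof.* (i) Take $K(x,y)=Ax-By$, $f=0$ and the set $C\times Q$. Hölder's inequality gives $\|K\|^q\le\|A\|^q+\|B\|^q$.

(ii) Take $A=K$ and $Q=\{y_0\}$ with $\|y_0\|$ large. Choose $B$ of rank at most one with $By_0=f$ and $\|B\|=\|f\|/\|y_0\|$.

(iii) Choose unit vectors $\varphi_j$ with disjoint compact supports. Then $I\xi=\sum\xi_j\varphi_j$ is an isometry on $\ell_p$. By Hölder's inequality on each support, $Px=(\langle J\varphi_j,x\rangle)_j$ is a left inverse of norm one. Smoothness gives $JI=P^*J$. Replace $K$ by $KP$. ∎

For given $\lambda$ and $\alpha$, we write

$$\theta=\frac1{1+\alpha(1-\lambda)},\quad\gamma_0=\lambda\theta,\quad\kappa_0=(1-\lambda)\theta,\quad\rho_\gamma=\frac{1-\gamma}{p(1+(p-1)\gamma)}.\tag{2.3}$$

Then $\gamma_0+\kappa_0=\theta=1-\alpha\kappa_0$, $1-\gamma_0=(1+\alpha)\kappa_0$ and $\rho_{\gamma_0}=\rho(\lambda,\alpha)$.

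### 2.1. The symmetry coefficient in $L_p$ and $\ell_p(\ell_r)$

Let $D_r$ be the Bregman distance of $|t|^r/r$ on $\mathbb R$, and let $r'=r/(r-1)$. The next lemma is essentially contained in [7]. We prove the form that we need.

**Lemma 2.2.** *Let $1<r<\infty$, $r\ne2$, and $\alpha=\alpha_r$. Then $\alpha_r=\alpha_{r'}$ and $0<\alpha<\min\{r-1,r'-1\}$. There is $b>0$ such that $D_r(x,z)=\alpha D_r(z,x)$ exactly when $x=z$ or $x=-bz$. With $\bar b=b^{r-1}$ and $d=D_r(1,-b)$,*

$$(r-1)(1+b)=\alpha(1+\bar b),\qquad\alpha^2\bar b=b,\qquad(1+\alpha)d=(1+b)(1+\bar b).\tag{2.4}$$

*Proof.* Let $r>2$. The ratio $D_r(x,z)/D_r(z,x)$ is invariant under scaling, and it equals $1/(r-1)$ at $z=0$. Moreover,

$$D_r(x,1)-\frac{D_r(1,x)}{r-1}=\frac{|x|^{r-2}x}{r-1}-x+\frac{r-2}{r-1}.$$

This is nonnegative for $x\ge0$ and negative for large negative $x$. So the minimum of the ratio is below $1/(r-1)$, and is attained at some $(z,x)=(1,-b)$ with $b>0$. The identity $D_r(z,x)=D_{r'}(|x|^{r-2}x,|z|^{r-2}z)$ gives the corresponding statements for $r<2$.

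Both partial derivatives of $D_r(x,z)-\alpha D_r(z,x)$ vanish at a minimizer. This gives the first equation in (2.4) and $1+\bar b=\alpha(r-1)b^{r-2}(1+b)$. The second equation follows, and it determines $b$. The third computes $D_r(1,-b)+D_r(-b,1)$. ∎

For $r=2$ we put $\alpha=b=1$, so that (2.4) still holds. Since $b=\alpha^{2/(2-r)}$ for $r\ne2$,

$$\alpha/b\ge1\ \text{ if }r\le2,\qquad\alpha/b=1-\lambda_p\ \text{ if }r=p>2.\tag{2.5}$$

**Lemma 2.3.** *If $1<r\le q$, then $\alpha(\ell_p(\ell_r))\ge\alpha_r$.*

*Proof.* It suffices to treat $\ell_r$, and the case $r=p=2$ is trivial. Let $r<2$ and $\alpha=\alpha_r$. Fix unit vectors $x,z$, and put $c_1=\langle Jx,z\rangle$ and $c_2=\langle Jz,x\rangle$. For the Bregman distance $D^{(s)}$ of $\|\cdot\|^s/s$ and $t>0$,

$$\frac{D^{(s)}(tx,z)-\alpha D^{(s)}(z,tx)}t=\alpha t^{s-2}c_1-c_2+\Big(\frac1s-\frac\alpha{s'}\Big)t^{s-1}+\Big(\frac1{s'}-\frac\alpha s\Big)t^{-1}.$$

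For $s=r$ this is nonnegative, by summation over coordinates. If $p=2$, its minimum over $t$ for $s=2$ is its value for $s=r$, $t=1$, and we are done.

If $s\neq2$, put $t^{s-2}=e^v$ and $\beta_s=s/(2|s-2|)$. The expression becomes $\alpha e^vc_1-c_2+e^{v/2}G(\beta_s,v)$, where

$$G(\beta,v)=(1-\alpha)\cosh\beta v-\frac{1+\alpha}{2\beta}\sinh\beta v.$$

Since $w\cosh w-\sinh w\le w\sinh w$ for real $w$, we have

$$\partial_\beta G\ge v\sinh(\beta v)\Big(1-\alpha-\frac{1+\alpha}{2\beta}\Big).$$

This is nonnegative for $\beta\ge\beta_r$, because $\alpha\le r-1$. As $\beta_p=\beta_q\ge\beta_r$, the expression is nonnegative for $s=p$. ∎

## 3. Main results

We begin with two lemmas for the upper estimates.

**Lemma 3.1.** *Let $0<\lambda<1$, $0<\kappa\le a<1$, $\gamma=1-a$ and $\varepsilon\ge0$ satisfy*

$$\frac\kappa{\kappa+\gamma}+\varepsilon\Big(1-\frac{1-\lambda}a\Big)<1-\lambda.\tag{3.1}$$

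*Suppose that $U:E\times E\to\mathbb R$ satisfies $|U|\le D$ and, for all $x,y,z\in E$ and $t>0$,*

$$e^{at}\big[D(z_t,x)+U(z_t,y)\big]\le D(z,x)+U(z,y)+\varepsilon\frac{e^{at}-1}aD(x,y),\tag{3.2}$$

*where $z_t=x+e^{-\kappa t}(z-x)$. Then every instance of (2.2) with parameter at most $\lambda$ and solution $x^*$ satisfies*

$$\mu s_N^p\le c\,D(x^*,x_0)(N+1)^{-p\rho_\gamma},$$

*where $c$ depends only on $p,\lambda,a,\kappa,\varepsilon$.*

*Proof.* By scaling, assume $\mu=1$ and $s_N=1$. Put

$$h_n=s_n^{p-1},\quad\tau_n=\sum_{i=n}^Nh_i,\quad P_n=\sum_{i=n}^Ns_i^p,\quad y=x_{N+1}.$$

By (2.1), the definition of $L$ and the projection inequality, each $z\in C$ satisfies

$$D(z,x_{n+1})\le D(z,x_n)+h_n\big(s(z)-(1-\lambda)s_n\big).\tag{3.3}$$

Summing from $n$ to $N$ gives

$$D(z,y)+(1-\lambda)P_n\le D(z,x_n)+\tau_ns(z).\tag{3.4}$$

Let $t_n=\log(\tau_n/\tau_{n+1})$, with $t_N=\infty$. Fix $m\le N$. Starting from $z_m=x_m$ and $\bar s_m=s_m$, define

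$$z_{n+1}=x_n+e^{-\kappa t_n}(z_n-x_n),\qquad\bar s_{n+1}=s_n+e^{-\kappa t_n}(\bar s_n-s_n).$$

By convexity, $z_n\in C$ and $s(z_n)\le\bar s_n$. Take $c_1$ slightly larger than $1/(\kappa+\gamma)\ge1$, let $c_2=\varepsilon(1-\lambda)/a$, and put

$$\mathcal V_n=D(z_n,x_n)+U(z_n,y)+c_1\tau_n\bar s_n+c_2P_n.$$

From (3.4) and $|U|\le D$ we obtain $\mathcal V_n\ge(1-\lambda)P_n$ and $\mathcal V_m\le c\,\tau_ms_m$.

For $n<N$, apply (3.3) with $z=z_{n+1}$, then (3.2), and then (3.4) with $z=x_n$. With $t=t_n$, this gives

$$e^{at}\mathcal V_{n+1}-\mathcal V_n\le\tau_n\big(\psi_1(t)\bar s_n+\psi_2(t)s_n\big),$$

where

$$\psi_1(t)=e^{(a-\kappa)t}(1-e^{-t}+c_1e^{-t})-c_1,$$
$$\psi_2(t)=\varepsilon\frac{e^{at}-1}a+e^{at}\big[(1-e^{-\kappa t})(1-e^{-t}+c_1e^{-t})-(1-\lambda+c_2)(1-e^{-t})\big].$$

Both functions vanish at $0$. Also $\psi_1'(0)=1-c_1(\kappa+\gamma)<0$, and $\psi_2'(0)=\varepsilon+c_1\kappa-(1-\lambda)-c_2<0$ by (3.1). Hence there is $t_*>0$ such that $\tau_{n+1}^{-a}\mathcal V_{n+1}\le\tau_n^{-a}\mathcal V_n$ whenever $t_n\le t_*$.

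Let $n\ge m$ be the first index with $t_n>t_*$. Then $h_n\ge c\tau_n$ and $\tau_n\ge1$, so $P_n\ge h_n^q\ge c\tau_n^a$. Therefore $\tau_m^{-a}\mathcal V_m\ge c$, and

$$s_m\ge c\,\tau_m^{-\gamma}\ge c\,\tau_0^{-\gamma}\qquad(0\le m\le N).$$

It follows that $P_0\ge c\tau_0^a$ and $\tau_0\ge c(N+1)\tau_0^{-(p-1)\gamma}$. So $P_0\ge c(N+1)^{p\rho_\gamma}$. Finally, apply (3.4) with $z=x^*$ and $n=0$. ∎

**Lemma 3.2.** *Let $p>2$, $0<\lambda<\lambda_p$ and $\alpha=\alpha_p$. In every closed subspace of an $L_p$-space, the hypotheses of Lemma 3.1 hold for some $\gamma<\gamma_0$.*

*Proof.* We construct $U$ on $\mathbb R$, with $D=D_p$. Integration over the underlying measure then gives the general case.

By (2.4) and (2.5), $\lambda<\lambda_p$ is equivalent to $\theta<\bar b/(1+\bar b)$. So we can choose $\vartheta$ and $\delta\in(0,1)$ with

$$\alpha\theta<\vartheta<\alpha-\frac{\alpha+\delta}{1+\bar b}.\tag{3.5}$$

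Let $\varphi$ be a nonincreasing $C^1$ function, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. Put $\Phi(z,y)=|y|^p\varphi(z/y)$, with $\Phi(z,0)=0$. Then $z\,\partial_z\Phi\le0$ and $0\le\Phi\le cD$. For a large constant $\Lambda$, define

$$V(z,y)=\frac{1-\delta}{1+\alpha}D(z,y)-\Lambda\Phi(z,y),\qquad\Sigma=D(x,z)-\alpha D(z,x)\ge0,$$
$$\Xi=D(x,y)-\vartheta D(z,x)-(1+\alpha)V-(x-z)\partial_zV.$$

These functions are continuous and homogeneous of degree $p$. We claim that, for small $\epsilon>0$,

$$\Sigma+\epsilon\,\Xi-\epsilon^2\vartheta V\ge0\quad\text{on }\mathbb R^3.\tag{3.6}$$

By Lemma 2.2, $\Sigma$ vanishes only when $x=z$ or $x=-bz$. If $x=z$, then $\Xi\ge\delta D(z,y)$. If $x=-bz\ne0$, then (2.1) and (2.4) give

$$\Xi\ge d\Big(\alpha-\vartheta-\frac{\alpha+\delta}{1+\bar b}\Big)|z|^p+\frac{(\alpha+\delta)d}{1+\bar b}\,zJy+(1+\alpha)\Lambda\Phi.$$

For $zy\ge0$, this is positive by (3.5). For $zy<0$ we have $\Phi=|y|^p$, and Young's inequality makes it positive once $\Lambda$ is large. Thus, on the unit sphere, $\Xi>0$ at every zero of $\Sigma$ except the two points with $x=y=z$.

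Near these two points $\Phi=0$. By (2.1) and Taylor's formula, we have there

$$\Sigma\ge c(x-z)^2,\qquad\Xi\ge c(z-y)^2-c'(x-z)^2,\qquad|V|\le c'(z-y)^2.$$

So (3.6) holds in fixed neighborhoods of them for all small $\epsilon$. On the rest of the sphere, compactness gives $\Sigma+\epsilon\Xi\ge c\epsilon$ for small $\epsilon$. This proves the claim.

Now take

$$a=1-\gamma_0,\qquad\kappa=\frac a{1+\alpha+\epsilon\vartheta},\qquad\varepsilon=\epsilon\kappa,\qquad U=\epsilon V.$$

For small $\epsilon$ we have $|U|\le D$. Inequality (3.6) says that the $t$-derivative of the left side of (3.2) is at most $\varepsilon e^{at}D(x,y)$. Hence (3.2) holds.

At $\epsilon=0$, the left side of (3.1) equals $1-\lambda$, and its derivative in $\epsilon$ is

$$\frac{\kappa_0\gamma_0}{(1+\alpha)\theta^2}(\alpha\theta-\vartheta)<0.$$

So (3.1) holds for small $\epsilon>0$. Finally, multiply $a,\kappa,\varepsilon$ by a common factor slightly greater than $1$. This only rescales $t$ in (3.2), preserves (3.1), and makes $\gamma<\gamma_0$. ∎

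We turn to the examples. Below, $X$ is a $p$-uniformly convex and uniformly smooth space, and $L=L(X)$. The next lemma turns a prescribed sequence into an orbit.

**Lemma 3.3.** *Let $x^*,x_0,\dots,x_{N+1}\in\ell_p(X)$. For $0\le m,i\le N$, put $M(m,i)=\langle Jx_i-Jx_{i+1},x_m-x^*\rangle$ and $M_i=M(i,i)$. Suppose that*

$$L\|Jx_i-Jx_{i+1}\|^q<\lambda M_i,\qquad|M(m,i)|<M_m^{1/p}M_i^{1/q}\quad(m\ne i).\tag{3.7}$$

*Then $x_0,\dots,x_{N+1}$ begin an unconstrained orbit of (2.2) with $\mu=1$, $f=Kx^*$ and parameter less than $\lambda$. The space $E_3$ is smooth and finite-dimensional, and $s_n^p=M_n$ for $n\le N$.*

*Proof.* Put $g_i=M_i^{-1/q}(Jx_i-Jx_{i+1})$ and $Kx=(\langle g_i,x\rangle)_{i=0}^N$. Following Kuiper's construction (see [3]), give $\mathbb R^{N+1}$ the smooth norm $|\cdot|_\delta$ whose unit ball is

$$\Big\{\xi:\sum_i(|\xi_i|-1+\delta)_+^2\le\delta^2\Big\}.$$

It satisfies $\|\xi\|_\infty\le|\xi|_\delta\le\|\xi\|_\infty/(1-\delta)$. It equals $|\xi_m|$ whenever all other coordinates have modulus below $(1-\delta)|\xi_m|$.

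By (3.7), the $m$th coordinate of $Kx_m-f$ is $M_m^{1/p}$, and all others have smaller modulus. For small $\delta$ we therefore have $K^*J(Kx_m-f)=Jx_m-Jx_{m+1}$ and $L\|K\|^q<\lambda$. ∎

Our orbits superpose a fast motion and a slow motion. The fast motion is a jump followed by a gradual return. For $u\ne v$ in $X$, put

$$\Delta=Ju-Jv,\qquad v(t)=J^{-1}(Ju-t\Delta),\qquad\omega(t)=\langle\Delta,u-v(t)\rangle.$$

Then $\omega$ is continuous and strictly increasing, $\omega(0)=0$, $D(u,v(t))=\int_0^t\omega$, and $\omega(1)=D(u,v)+D(v,u)$. For an integer $H\ge1$, let $t_n=(H+1-n)/H$ for $1\le n\le H$, and $t_n=0$ for all other integers $n$. Define

$$F(l)=\sum_n\langle Jv(t_{n+l})-Jv(t_{n+l+1}),v(t_n)-u\rangle=\sum_n(t_{n+l}-t_{n+l+1})\,\omega(t_n),$$
$$W=L\sum_n\|Jv(t_n)-Jv(t_{n+1})\|^q=L\|\Delta\|^q(1+H^{1-q}).$$

**Lemma 3.4.** *We have $F(0)\ge D(u,v)$, and $F(l)=0$ for $|l|>H$. If $H=1$, then $F(-1)=-F(0)$ and $F$ vanishes elsewhere. For every $\epsilon>0$, one can choose $u,v,H$ so that $W$ and all $|F(l)|$ are at most $(1+\epsilon)F(0)$.*

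*Proof.* The difference $t_n-t_{n+1}$ is $-1$ at $n=0$, is $1/H$ for $1\le n\le H$, and vanishes otherwise. This gives the first assertions, since $F(0)$ is an upper Riemann sum for $\int_0^1\omega$. It also gives $F(l)\le F(0)$ for all $l$, and $F(l)\ge0$ for $l\ge0$. For $1\le j\le H$,

$$F(-j)\ge-\omega(t_j)+\int_0^{t_j}\omega-\frac{\omega(1)}H\ge-L\|\Delta\|^q-\frac{\omega(1)}H.$$

The last step holds because (2.1) gives $0\le D(u,v(t-1))\le\int_0^t\omega+L\|\Delta\|^q-\omega(t)$. Now choose $(u,v)$ nearly attaining $L$, and then $H$ large. ∎

The slow motion is built from dilates of one random path.

**Definition 3.1.** A *profile* in $X$ is a uniformly bounded random path $Y:(0,\infty)\to X$ such that $JY$ is uniformly Lipschitz, $Y$ is constant on a fixed interval $(0,\underline t]$, and $Y$ equals a fixed vector $u_0$ on $[1,\infty)$. For $0<\gamma<1$, its *kernel* is

$$k(\zeta)=\zeta^{-\gamma}\,\mathbb E\int_0^\infty t^{\gamma-1}\big\langle(JY)'(t),Y(t/\zeta)-u_0\big\rangle\,dt,\qquad\zeta>0.$$

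The kernel is continuous, vanishes for $\zeta\le\underline t$, and is $O(\zeta^{-\gamma})$. The profile is *$(\gamma,\lambda)$-admissible* if $k(1)>(1-\lambda)\sup|k|$.

**Lemma 3.5.** *Let $0<\lambda<1$, and suppose that $X$ has a $(\gamma,\lambda)$-admissible profile. Then $\ell_p(X)$ has an unconstrained orbit of (2.2), with parameter less than $\lambda$, such that $\limsup_n n^\rho s_n=\infty$ for every $\rho>\rho_\gamma$.*

*Proof.* Scale the profile so that $\sup|k|=1$. Put $\lambda'=1-k(1)$ and fix $\lambda''\in(\lambda',\lambda)$. Let

$$\chi=\frac1{1+(p-1)\gamma},\qquad\tau_j=(j/\chi)^\chi,\qquad w_j=\tau_j^{-\gamma}.$$

Then $\tau_j-\tau_{j-1}\sim w_j^{p-1}$ and $w_{j+1}\sim w_j$.

We construct points $x^{(j)}$, visited in the order $j=j_0+N,\dots,j_0,j_0-1$, in a sum of three Bochner $L_p$-spaces with finite measures. For $j_0\le m,i\le j_0+N$, the quantities

$$\widetilde M(m,i)=\frac{\langle Jx^{(i)}-Jx^{(i-1)},x^{(m)}-x^*\rangle}{w_mw_i^{p-1}},\qquad\widetilde W(i)=\frac{L\|Jx^{(i)}-Jx^{(i-1)}\|^q}{w_i^p}$$

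are additive over the summands. Below, $o(1)$ refers to $j_0\to\infty$, uniformly in $N,m,i$.

**Step 1.** Construct the slow summand.

Use the measure $\sigma^{-\gamma}d\sigma\,d\mathbb P$ on $0<\sigma<\tau_{j_0+N}/\underline t$. Put $x^{(j)}(\sigma)=Y(\tau_j/\sigma)$ and $x^*=u_0$. The substitution $t=\tau/\sigma$ shows that the contribution to $\widetilde M(m,i)$ is

$$w_i^{1-p}\int_{\tau_{i-1}}^{\tau_i}k(\tau/\tau_m)\,d\tau.$$

Its modulus is at most $1+o(1)$. For bounded $|m-i|$, it equals $1-\lambda'+o(1)$.

The function $Jx^{(i)}-Jx^{(i-1)}$ is supported in $\tau_{i-1}\le\sigma\le\tau_i/\underline t$ and is $O(1/i)$ there. So its contribution to $\widetilde W(i)$ is $O(i^{-q}\tau_i^{1-\gamma}w_i^{-p})=O(i^{1-q})=o(1)$.

**Step 2.** Add the fast summands and verify (3.7).

Fix a small $\delta>0$, and apply Lemma 3.4 with $\epsilon=\delta/4$. For each $j\in[j_0,j_0+N+H]$, add an atom of mass $\lambda'w_j^p/F(0)$. On it, put $x^{(m)}=v(t_{j-m})$ and $x^*=u$. These atoms contribute $\lambda'F(m-i)/F(0)+o(1)$ to $\widetilde M(m,i)$, and at most $\lambda'(1+\epsilon)+o(1)$ to $\widetilde W(i)$.

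Repeat this construction with $H=1$, with a fixed pair of points, and with $\delta$ in place of $\lambda'$. Up to $o(1)$, it adds $\delta$ to $\widetilde M(i,i)$, adds $-\delta$ to $\widetilde M(i-1,i)$, and adds $O(\delta)$ to $\widetilde W(i)$.

For $0<|m-i|\le H$, the total $\widetilde M(m,i)$ now lies between $1-2\lambda'-2\delta-o(1)$ and $1+\delta/4+o(1)$. For $|m-i|>H$, only the slow summand contributes. Choosing $\delta$ small and then $j_0$ large, we obtain

$$\widetilde M(i,i)>1+\frac\delta2>|\widetilde M(m,i)|\quad(m\ne i),\qquad\widetilde W(i)<\lambda''.$$

These inequalities imply (3.7) with $\lambda''$.

All the functions are uniformly bounded, and the total mass is $O(N^{p\rho_\gamma})$. Approximate them boundedly and almost everywhere by simple functions on a common partition. The finitely many strict inequalities persist, so the points may be taken in $\ell_p(X)$. Lemma 3.3 gives orbits with parameter below $\lambda''$ and

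$$\|x_0\|+\|x^*\|\le cN^{\rho_\gamma},\qquad s_N\ge w_{j_0},$$

where $c$ and $j_0$ do not depend on $N$.

**Step 3.** Combine these orbits into one.

For $N=2^j$, multiply the orbit and its solution by $j^{-1}N^{-\rho_\gamma}$. Take $\ell_p$-sums, over $j\ge1$, of the domains, the target spaces and the operators. The initial points and solutions are $p$-summable, the target space is smooth, and the parameter is at most $\lambda''$. The iteration acts separately on each summand. Hence $s_{2^j}\ge cj^{-1}2^{-j\rho_\gamma}$. ∎

It remains to find profiles. Read toward $t=0$, the path below jumps to the least symmetric position $-b$, decays, and jumps back across zero at a random time. The rate $\nu$ of the second jump must be nonnegative, and this is the source of $\lambda_p$.

**Lemma 3.6.** *Let $1<r<\infty$, and take $\alpha=\alpha_r$ and $b$ from (2.4). Let $0<\lambda<1$ satisfy $1-\lambda\le\alpha/b$. For every $\gamma<\gamma_0$ close enough to $\gamma_0$, there is a $(\gamma,\lambda)$-admissible scalar profile with $u_0=1$, where $J$ in Definition 3.1 is replaced by $y\mapsto|y|^{r-2}y$.*

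*Proof.* Put

$$\beta=(1+b)\kappa_0,\qquad\nu=1-(r-1)\beta=\theta-\alpha\bar b\kappa_0.$$

The hypothesis and (2.4) give $0\le\nu\le\theta$. Let $T\in[0,1)$ satisfy $\mathbb P(T<t)=t^\nu$ for $0<t\le1$, so that $T=0$ if $\nu=0$. Define

$$y(t)=\begin{cases}1,&t\ge1,\\-bt^\beta,&T<t<1,\\T^\beta,&0<t\le T,\end{cases}\qquad\eta=|y|^{r-2}y.$$

**Step 1.** Compute the kernel of this discontinuous path for $\zeta\ne1$.

We read $\eta'(t)\,dt$ as the measure $d\eta$. It has an atom $1+\bar b$ at $1$, density $-\bar b(1-\nu)t^{-\nu}$ on $(T,1)$, and an atom $-(1+\bar b)T^{1-\nu}$ at $T$. Thus $\mathbb E\,d\eta=-(\bar b+\nu)\,dt$ on $(0,1)$.

If $\zeta<1$, only $t<\zeta$ contributes, and $y(t/\zeta)=-b(t/\zeta)^\beta$ on the support of $d\eta$ there. Hence

$$k(\zeta)=\bar k:=(\bar b+\nu)\Big(\frac1\gamma+\frac b{\gamma+\beta}\Big).$$

If $\zeta>1$, put $\bar y=\mathbb E\,y(1/\zeta)\in[-b,1]$. Given $T<t$, the variable $T/t$ has the law of $T$. Adding the three parts of $d\eta$ therefore gives

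$$\zeta^\gamma k(\zeta)=(1+\bar b)(\bar y-1)+\frac{\bar b+\nu}\gamma-\frac{\bar b(1-\nu)\bar y+(1+\bar b)\nu}{\gamma+\beta}.$$

The right side is affine in $\bar y$. At $\bar y=1$ it lies in $[0,\bar k]$. At $\bar y=-b$ it equals $\bar k-S$, where

$$S=(1+\alpha)d\,\frac{\gamma+\beta+\nu}{\gamma+\beta}.$$

We also need the following sum over the jumps:

$$\Gamma:=\mathbb E\sum_tt^{\gamma-1}D_r\big(y(t+),y(t-)\big)=d+\frac{\alpha d\nu}{\gamma+\beta}.$$

From (2.3) and (2.4),

$$\bar b+\nu=(1+\bar b)\theta,\qquad\gamma_0(1+b)+\beta=(1+b)\theta,\qquad\gamma_0+\beta+\alpha\nu=(1+\alpha)\theta.$$

The last identity and $\nu\le\theta$ give $\gamma_0+\beta+\nu\le2\theta$. So at $\gamma=\gamma_0$ we have $\Gamma/\bar k=\lambda$ and $S/\bar k\le2\lambda<2$. Moreover,

$$\frac\Gamma{\bar k}=\frac{d\,\gamma\,(\gamma+\beta+\alpha\nu)}{(\bar b+\nu)(\gamma(1+b)+\beta)}$$

is strictly increasing in $\gamma$. For $\gamma<\gamma_0$ close to $\gamma_0$, we conclude that

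$$\sup_{\zeta\ne1}|k(\zeta)|=\bar k,\qquad k(1-)-\Gamma>(1-\lambda)\sup_{\zeta\ne1}|k(\zeta)|.\tag{3.8}$$

**Step 2.** Make the path constant near $0$.

Replace $y(t)$ by $y(\max\{t,t'\})$, with $t'>0$ small. For $\zeta<1$, this removes a nonnegative part of the integral in Step 1. So $0\le k(\zeta)\le\bar k$ there, and $k(1-)=\bar k-O(t'^{\,\gamma})$.

For $\zeta>1$, the integral changes only where $t\le\zeta t'$. Since $\mathbb E\int_{(0,s]}t^{\gamma-1}|d\eta|\le cs^\gamma$ for all $s>0$, the kernel changes by $O(t'^{\,\gamma})$ uniformly. The same estimate holds for $\Gamma$. Hence the strict inequality in (3.8) persists for small $t'$.

**Step 3.** Smooth the jumps.

Replace $\eta$ by $\eta_\delta(t)=\delta^{-1}\int_0^\delta\eta(te^s)\,ds$, and let $y_\delta$ be the corresponding path. This is a profile, and its kernel is

$$k_\delta(\zeta)=\zeta^{-\gamma}\,\mathbb E\int\frac1\delta\int_0^\delta(te^{-s})^{\gamma-1}\big(y_\delta(te^{-s}/\zeta)-1\big)\,ds\,d\eta(t).$$

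Uniformly in small $\delta$, it vanishes for small $\zeta$ and is $O(\zeta^{-\gamma})$. Let $\delta_n\to0$ and $\zeta_n\to\zeta\in(0,\infty)$.

If $\zeta\ne1$, then almost surely $y$ is continuous at $t/\zeta$ for each atom $t$ of $d\eta$. Dominated convergence gives $k_{\delta_n}(\zeta_n)\to k(\zeta)$.

If $\zeta=1$, the limiting values of $y_{\delta_n}$ at an atom $t$ lie between $y(t-)$ and $y(t+)$. The jumps of $y$ and $\eta$ have the same sign. So every limit point of $k_{\delta_n}(\zeta_n)$ lies in $[k(1+),k(1-)]$. Consequently,

$$\limsup_{\delta\to0}\,\sup|k_\delta|\le\sup_{\zeta\ne1}|k(\zeta)|.$$

Finally, at an atom $t$, the function $s\mapsto\eta_\delta(te^{-s})$ interpolates linearly between $\eta(t+)$ and $\eta(t-)$, up to $o(1)$. The contribution of this atom to $k_\delta(1)$ therefore tends to

$$t^{\gamma-1}\int_{\eta(t-)}^{\eta(t+)}(|\xi|^{r'-2}\xi-1)\,d\xi=t^{\gamma-1}\Big[(y(t+)-1)\big(\eta(t+)-\eta(t-)\big)-D_r\big(y(t+),y(t-)\big)\Big].$$

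Thus $k_\delta(1)\to k(1-)-\Gamma$, and $y_\delta$ is admissible for small $\delta$. ∎

**Theorem 3.1.** *Consider Algorithm 1.1 in Setting 1, with $0<\lambda<1$.*

*(a) For every $\rho<\rho(\lambda,\alpha(E))$, there is $c=c(p,\lambda,\alpha(E),\rho)$ such that, for every solution $(x^*,y^*)$,*

$$\|Ax_n-By_n\|\le c\Big(\frac{D(x^*,x_0)+D(y^*,y_0)}\mu\Big)^{1/p}(n+1)^{-\rho}.$$

*(b) Let $p>2$, and let $E$ be $\ell_p$, $L_p$ or $W_p^m$. Then*

$$R(E,\lambda)=\rho(\lambda,\alpha_p)\quad\text{if }\lambda_p\le\lambda<1,$$
$$\rho(\lambda,\alpha_p)<R(E,\lambda)\le\rho(\lambda,1)<\frac1p\quad\text{if }0<\lambda<\lambda_p.$$

*(c) Let $E=\ell_p(\ell_r)$ with $1<r\le q$. Then $\alpha(E)=\alpha_r$, and $R(E,\lambda)=\rho(\lambda,\alpha_r)$ for every $\lambda\in(0,1)$.*

*Proof.* The proof has four steps. Lemma 2.1 is used throughout to pass between Algorithm 1.1 and (2.2).

**Step 1.** Prove the convergence estimates.

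In Lemma 3.1, take $U=0$, $\varepsilon=0$ and $\kappa=a/(1+\alpha(E))$. Condition (3.2) holds because

$$\frac d{dt}D(z_t,x)=-\kappa\big(D(z_t,x)+D(x,z_t)\big)\le-aD(z_t,x).$$

Condition (3.1) is equivalent to $\gamma>\gamma_0$. This proves (a). For $\lambda<\lambda_p$, Lemmas 3.1 and 3.2 give the strict inequality $R(E,\lambda)>\rho(\lambda,\alpha_p)$ in (b).

**Step 2.** Prove the equality in (b).

If $\lambda\ge\lambda_p$, then (2.5) allows us to apply Lemma 3.6 with $r=p$. Apply Lemma 3.5 with $X=\mathbb R$, and let $\gamma\uparrow\gamma_0$. This gives $R(E,\lambda)\le\rho(\lambda,\alpha_p)$.

**Step 3.** Prove the remaining bound in (b).

Take the profile $y$ of Lemma 3.6 with $r=2$, so that $\alpha=1$. For small $\epsilon>0$, put $Y=(1+\epsilon y)^{q-1}$. Then $JY=1+\epsilon y$. The kernel of $Y$, divided by $(q-1)\epsilon^2$, converges uniformly to that of $y$ as $\epsilon\to0$. So $Y$ is admissible for small $\epsilon$, and Lemma 3.5 gives $R(E,\lambda)\le\rho(\lambda,1)$.

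**Step 4.** Prove (c).

Since $r\le2$, Lemma 3.6 applies for every $\lambda$. Let $y$ be its profile, $\eta=|y|^{r-2}y$, and $Y=(1,\epsilon y,0,\dots)\in\ell_r$. Then

$$JY=(1+\epsilon^r|\eta|^{r'})^{(p-r)/r}\,(1,\epsilon^{r-1}\eta,0,\dots).$$

Only the second coordinate enters the kernel, and its derivative is $\epsilon^{r-1}(1+O(\epsilon^r))\eta'$. So the kernel of $Y$, divided by $\epsilon^r$, converges uniformly to that of $y$. Lemma 3.5 with $X=\ell_r$, part (a) and Lemma 2.3 now give

$$\rho(\lambda,\alpha_r)\le\rho(\lambda,\alpha(E))\le R(E,\lambda)\le\rho(\lambda,\alpha_r).$$

Since $\rho(\lambda,\cdot)$ is strictly increasing, (c) follows. ∎

**Remark 3.1.** Restricting to a line through the origin shows that $\alpha(E)\le\alpha_p$ for every $E$. The number $\alpha_r$ is the minimum over $b\in[0,\infty]$ of the jointly continuous ratio $D_r(-b,1)/D_r(1,-b)$, so it is continuous in $r$. It tends to $0$ as $r\downarrow1$, and $\alpha_q=\alpha_p$. Thus (c) shows that the exponent in (a) is optimal for every $p$, every $\lambda\in(0,1)$ and every possible $\alpha(E)>0$.

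For $p>2$, the spaces $\ell_p$ and $\ell_p(\ell_q)$ have the same symmetry coefficient, yet their exponents differ exactly when $\lambda<\lambda_p$. For $p=r=2$, part (c) gives $(1-\lambda)/2$, in agreement with [1, 12].

**Theorem 3.2.** *Let $E$ be one of the spaces in Theorem 3.1(b) or (c). Then $R(E,1)=0$. For every $\lambda>1$, some instance of Setting 1 has a periodic orbit with constant nonzero residual.*

*Proof.* For $\lambda=1$, (3.3) keeps the orbits bounded, so $R(E,1)\ge0$. Also $R(E,1)\le R(E,\lambda)\to0$ as $\lambda\uparrow1$.

Let $\lambda>1$, and let $X$ be $\mathbb R$ or $\ell_r$. Choose $u,v\in X$ with $L\|\Delta\|^q<\lambda D(u,v)$ and $D(u,v)\ge D(v,u)$, in the notation of Lemma 3.4.

If the two distances are equal, take $E_3=\mathbb R$, $\mu=1$, $K=D(u,v)^{-1/q}\Delta$ and $f=K(u+v)/2$, in one coordinate of $\ell_p(X)$. Then (2.2) interchanges $u$ and $v$.

Otherwise $\omega(1)<2D(u,v)$. Extend $t_0,\dots,t_H$ with period $H+1$, and put $x_n=(v(t_{n+j}))_{j=0}^H$ and $x^*=(u,\dots,u)$. For $0\le m,i\le H$,

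$$M(m,i)=F(0)-(1+1/H)\,\omega(t_{m-i}),\qquad L\|Jx_i-Jx_{i+1}\|^q=L\|\Delta\|^q(1+H^{1-q}).$$

Since $F(0)\ge D(u,v)$, condition (3.7) holds for large $H$. As $x_{H+1}=x_0$, Lemmas 3.3 and 2.1 finish the proof. ∎

**Remark 3.2.** For $p=4$,

$$4D_4(y,1)=(y-1)^2(y^2+2y+3),\qquad4D_4(1,y)=(y-1)^2(3y^2+2y+1).$$

Hence $\alpha_4=2-\sqrt3$, $\lambda_4=4\sqrt3-6$ and $L(L_4)=\frac34\,3^{1/3}$. Normalize $\|A\|^q+\|B\|^q=1$. Condition (8) of [4] then allows at most $\mu<1/4$, since opposite points force its Hölder constant to be at least $2^{2/3}$. For Algorithm 1.1 in $L_4$, the residual tends to zero for all $\mu<64/81$, and this bound cannot be raised. Theorem 3.1 gives the exact exponent for $\frac{64}{81}\lambda_4^3\le\mu<\frac{64}{81}$.

Finally, we show why the cuts were omitted.

**Example 3.1.** Consider the full Algorithm 3.1 of [4] with $p=2$ in Euclidean $\mathbb R^4$, with no constraints, zero equilibrium data and identity mappings. Fix $0<\mu\le1/4$ and its relaxation parameter $\alpha_0\in(0,1)$, and put $t=(1-\alpha_0)\mu$. For large $N$, define a small angle $\phi$ by $\sin\phi=(1-t)^{N-1/2}$, and let

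$$g_0=e_1,\qquad g_\pm=\sin\phi\,e_3\pm\cos\phi\,e_2,\qquad g_1=(e_4-e_3)/\sqrt2.$$

Let $A=-B$ have these four rows and map into $(\mathbb R^4,|\cdot|_\delta)$. Start from $x_1=y_1=(1,\epsilon,1,1)$, with $\epsilon>0$ and then $\delta>0$ small. The step condition of [4] holds, and $x_n=y_n$ for all $n$.

When a row $g$ has a positive value at $x_n$ that strictly dominates the others, the new cut is $\langle g,\cdot\rangle\le(1-t)\langle g,x_n\rangle$. The first $N$ cuts use $g_0$ and change only the first coordinate. The next uses $g_+$ and moves the point by $-t\langle g_+,x_1\rangle g_+$. The one after that uses $g_-$.

Adding the last two cuts bounds the third coordinate of $x_{N+3}$ by $1-t^2$, while the fourth is still $1$. Hence $\|Ax_{N+3}-By_{N+3}\|\ge\sqrt2\,t^2$. The data are bounded independently of $N$, and $(0,0)$ is a solution. So the full algorithm has no uniform last-iterate rate.

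## 4. The conclusion

With an arbitrary smooth coupling space, the last residual of the split equality iteration in $\ell_p$, $L_p$ and $W_p^m$, $p>2$, has a worst-case exponent strictly below the best-iterate exponent $1/p$. It equals $\rho(\lambda,\alpha_p)$ precisely for $\lambda_p\le\lambda<1$, vanishes at $\lambda=1$, and gives way to periodic orbits for $\lambda>1$. In $\ell_p(\ell_r)$, $1<r\le q$, the exponent is determined for every $\lambda\in(0,1)$. Its exact value in $L_p$ for $\lambda<\lambda_p$ remains open, although Theorem 3.1 shows that it is not a function of $p$, $\lambda$ and the symmetry coefficient alone.
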